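# Minimum Number of Scenarios for Discrete-time Fractional-order Sensor Selection with Unknown Orders

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scenario-based sensor selection guards against a finite list of models, whereas fractional orders are real numbers known only within intervals. In this paper, we ask how many scenarios can stand in for all orders. Each of the $n$ states has order one or one of $d$ unknown orders, which range over a box in $[0,2]^d$. We call a list complete if, for every coupling matrix, sensor set and horizon of at least $\binom{n+d}{d+1}$ steps, it gives the worst log det estimation error over the box up to a constant independent of the initial covariance. For fixed $d$ and a fixed box, we prove that the smallest complete list has $\Theta(n^{d(d+1)})$ scenarios. For one unknown order in $[0,1]$, it consists exactly of the Farey fractions of order $\lfloor (n-1)/2\rfloor$. For the box $[1-\delta,1]^d$, one scenario suffices exactly when $\delta\lfloor (n-1)/2\rfloor<1$. Finally, for rational data, the fewest sensors ensuring observability on the whole box can be approximated within $O(\log n)$ in polynomial time when $d$ is fixed, but not within $n^{1-\varepsilon}$ when $d$ is unrestricted, unless P=NP.**

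## I. INTRODUCTION

Physiological signals, such as the electroencephalogram, exhibit long memory and are often modeled by discrete-time fractional-order systems [1], [2]. In these models, a coupling matrix describes how the states interact, and the fractional order of each state describes how its past fades. The orders are estimated from data and may change with the task being performed, while the sensors stay where they were placed.

In [1], Pequito, Clark and Pappas handle such changes by minimizing the largest log det estimation error among finitely many given *scenarios*. This leaves open where the scenarios should come from. If each order is only known to lie in an interval, is some finite list as good as all of the orders, and how long must it be? For an uncertain coupling weight, no list can be prepared in advance, because the value at which observability is lost moves with the other weights. We show that orders behave differently. Over long enough horizons, the orders to be tested are determined by arithmetic and do not depend on the coupling matrix.

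In [1] and [3], bisection algorithms are given for a prescribed list of objectives. In [2], sensors are placed to ensure structural observability, which concerns almost all parameter values rather than the worst ones. Rank tests for known orders appear in [4]. When all states share one order, observability is equivalent to that of the integer-order system [5], and the influence of different orders is studied in [6]. The closest idea to ours is due to Mazanti [7], who proved that relative controllability of a difference equation persists when its delays become less rationally dependent. The inclusion in Lemma 1 below is the analogue for fractional orders. To our knowledge, neither a comparison of error covariances that is uniform in the initial covariance, nor the number of scenarios required, has been obtained before.

This paper makes five contributions: (*i*) we show that minimum sensor placement for observability under arbitrarily many unknown orders is NP-hard to approximate within $n^{1-\varepsilon}$; (*ii*) we construct a finite list whose error covariances dominate those of the whole box, up to a factor independent of the initial covariance, for horizons of at least $\binom{n+d}{d+1}$; (*iii*) we prove that its size $O(n^{d(d+1)})$ is optimal up to a constant, for fixed $d$ and a fixed box; (*iv*) we derive a logarithmic approximation algorithm for fixed $d$; and (*v*) we find the exact list for one unknown order in $[0,1]$, and the exact width of $[1-\delta,1]^d$ below which one scenario suffices.

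Section II formulates the problem, and Section III contains the results and their proofs. Section IV gives examples and discusses the assumptions, and Section V concludes.

## II. PROBLEM STATEMENT

Consider the system

$$\Delta^{\alpha}x_{j+1}=Ax_j+w_j,\qquad y_j=\mathbb I(\mathcal J)x_j+v_j,\qquad j=0,1,\dots, \tag{1}$$

where $x_j\in\mathbb R^n$, the diagonal $0/1$ matrix $\mathbb I(\mathcal J)$ selects the sensors $\mathcal J\subseteq[n]=\{1,\dots,n\}$, and

$$(\Delta^\alpha x_{j+1})(i)=\sum_{m=0}^{j+1}(-1)^m\binom{\alpha_i}{m}x_{j+1-m}(i).$$

A *network* is a real matrix $A$ together with a map $\tau:[n]\to\{0,\dots,d\}$. Its orders are $\alpha_i=\theta_{\tau(i)}$, where $\theta_0=1$ and $\theta=(\theta_1,\dots,\theta_d)$ ranges over a closed box $\mathcal B\subseteq[0,2]^d$ with nonempty interior, $d\ge1$. Taking $d=n$ allows every state its own order. The matrix held fixed is the one in (1), so the one-step transition matrix is $A+\operatorname{diag}(\alpha)$.

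Throughout, $s$ is a complex variable, $t=1-s$, and powers of $t$ are principal branches on $|s|<1$. With $X(s)=\sum_jx_js^j$ and $D_\theta=\operatorname{diag}(t^{\alpha_i})$, the dynamics become

$$(D_\theta-sA)X=x_0+s\sum_jw_js^j. \tag{2}$$

The stacked measurements up to time $k$ are $\bar y=\mathcal O_\theta x_0+\mathcal T_\theta\bar w+\bar v$, where both matrices depend on $\mathcal J$. As in [1], the vectors $x_0,\bar w,\bar v$ are uncorrelated, with covariances $\Pi\succ0$, $W\succ0$ and $\sigma^2I\succ0$, and the estimator knows the scenario. The error covariance $\Sigma_\theta(\mathcal J)$ of the best linear estimate of $(x_0,\bar w)$ satisfies

$$\begin{pmatrix}x\\ w\end{pmatrix}^{\!\intercal}\Sigma_\theta^{-1}\begin{pmatrix}x\\ w\end{pmatrix}=x^\intercal\Pi^{-1}x+w^\intercal W^{-1}w+\sigma^{-2}\|\mathcal O_\theta x+\mathcal T_\theta w\|^2. \tag{3}$$

The objective in [1] is $F_\theta(\mathcal J)=\log\det\Sigma_\theta(\mathcal J)$. With $R_\theta=\sigma^2I+\mathcal T_\theta W\mathcal T_\theta^\intercal$, a Schur complement gives

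$$F_\theta=\log\det\Pi+\log\det W-\log\det(R_\theta/\sigma^2)-\log\det\!\big(I+\Pi\,\mathcal O_\theta^\intercal R_\theta^{-1}\mathcal O_\theta\big). \tag{4}$$

Let $\mathcal N_\theta(\mathcal J)$ be the space of initial states whose noise-free output vanishes at all times. We say that $\mathcal J$ *observes at* $\theta$ if $\mathcal N_\theta(\mathcal J)=\{0\}$.

For $u\in\mathbb Z^{d+1}$, write $\langle u,\theta\rangle=u_0+u_1\theta_1+\dots+u_d\theta_d$, and set

$$E=\{e\in\mathbb Z_{\ge0}^{d+1}:\|e\|_1\le n-1\},\qquad K=|E|=\binom{n+d}{d+1}.$$

The entries of $D_\theta-sA$ are affine in $t,t^{\theta_1},\dots,t^{\theta_d}$. By Cramer's rule, the noise-free output of a network with at most $n$ states therefore satisfies

$$\det(D_\theta-sA)\,\mathbb I(\mathcal J)X=\Phi_\theta(s):=\sum_{e\in E}\phi_e\,t^{\langle e,\theta\rangle}, \tag{5}$$

where the vectors $\phi_e$ depend on the network, $\mathcal J$ and $x_0$, but not on $\theta$.

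The coefficient of $s^j$ in $t^\lambda$ is $(-1)^j\binom\lambda j$, a polynomial of degree $j$ in $\lambda$. By Vandermonde's determinant, a nontrivial combination of $m$ distinct powers of $t$ vanishes at $s=0$ to order less than $m$. Hence, distinct powers are linearly independent, and $\ker\mathcal O_\theta=\mathcal N_\theta$ for $k\ge K$. For such $k$, fixed $\theta$ and $\Pi=\rho I$, equation (4) yields

$$F_\theta(\mathcal J)=\dim\mathcal N_\theta(\mathcal J)\,\log\rho+O(1),\qquad\rho\to\infty. \tag{6}$$

### A. Complete Lists of Scenarios

*Definition 1:* A nonempty finite set $\mathcal S\subset\mathcal B$ is *complete* for $n$ states if, for every network with at most $n$ states and all $\mathcal J$, $W$, $\sigma$ and $k\ge K$,

$$\sup_{\Pi\succ0}\Big(\max_{\theta\in\mathcal B}F_\theta(\mathcal J)-\max_{\theta\in\mathcal S}F_\theta(\mathcal J)\Big)<\infty .$$

Thus, an incomplete list can understate the worst-case error by an arbitrarily large amount. Our first aim is to determine

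$$N(n,\mathcal B)=\min\{|\mathcal S|:\mathcal S\text{ is complete for }n\text{ states}\}. \tag{$\mathcal P_1$}$$

By (6), keeping the error bounded in every scenario without prior knowledge of $x_0$ leads to our second problem,

$$\underset{\mathcal J\subseteq[n]}{\text{minimize}}\ \ |\mathcal J|\qquad\text{subject to}\quad\mathcal J\text{ observes at every }\theta\in\mathcal B. \tag{$\mathcal P_2$}$$

## III. MAIN RESULTS

In Section III-A, we show that $\mathcal P_2$ is hard when $d$ is unrestricted (Theorem 1). In Section III-B, we show that short lists leave an unbounded gap (Theorem 2). In Section III-C, we give a complete list of optimal order (Theorem 3) and an algorithm based on it (Theorem 4). In Section III-D, we solve $\mathcal P_1$ exactly in two cases (Theorems 5 and 6).

### A. Computational Complexity

*Theorem 1:* Fix $\varepsilon\in(0,1)$ and a rational $\delta\in(0,1]$. Let $A$ be an integer matrix and $\mathcal B=[1-\delta,1]^d$, with $d$ part of the input. It is NP-hard to distinguish the instances of $\mathcal P_2$ in which one designated sensor is feasible from those that need more than $n^{1-\varepsilon}$ sensors. This holds even if each unknown order belongs to only one state. ⋄

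The proof uses two lemmas, which are also needed later. The first rounds any order vector to a point of a finite set. Let $\mathcal U=\{e-e':e,e'\in E\}$, and let $\mathcal V$ be the set of all vertices of the nonempty polytopes

$$\{\theta\in\mathcal B:\langle u,\theta\rangle=0\text{ for all }u\in\mathcal U'\},\qquad\mathcal U'\subseteq\mathcal U. \tag{7}$$

Each vertex is determined by $d$ equations, taken from $\mathcal U$ or from the facets of $\mathcal B$. Therefore,

$$|\mathcal V|\le(|\mathcal U|+2d)^d\le\big((2n)^{d+1}+2d\big)^d. \tag{8}$$

*Lemma 1:* There are $\eta\in(0,1]$ and a map $\theta\mapsto\hat\theta$ from $\mathcal B$ to $\mathcal V$, depending only on $n$ and $\mathcal B$, such that

$$u\in\mathcal U,\quad|\langle u,\theta\rangle|<\eta\quad\Longrightarrow\quad\langle u,\hat\theta\rangle=0. \tag{9}$$

For every network with at most $n$ states, $\mathcal N_\theta(\mathcal J)\subseteq\mathcal N_{\hat\theta}(\mathcal J)$. If the endpoints of $\mathcal B$ have common denominator $q_0$, then each point of $\mathcal V$ has a common denominator at most $q_0\,d!\,n^d$, and $1/\eta\le q_0(d+1)!\,n^{d+1}$. ⋄

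*Proof:* For nonempty $\mathcal U'\subseteq\mathcal U$, let $\eta(\mathcal U')=\min_{\theta\in\mathcal B}\max_{u\in\mathcal U'}|\langle u,\theta\rangle|$. Let $\eta$ be the least of $1$ and the positive values among these. Given $\theta$, the set $\mathcal U'=\{u\in\mathcal U:|\langle u,\theta\rangle|<\eta\}$ contains $0$ and has $\eta(\mathcal U')<\eta$. Hence $\eta(\mathcal U')=0$, so the polytope (7) is nonempty. Let $\hat\theta$ be one of its vertices.

The function $\Phi_\theta$ vanishes identically exactly when the $\phi_e$ sum to zero in each group of equal exponents. By (9), each group for $\hat\theta$ is a union of groups for $\theta$, which proves the inclusion.

The last two bounds follow from Cramer's rule. A vertex solves $d$ linear equations, and $\eta(\mathcal U')$ is a coordinate of a vertex of a linear program in $d+1$ variables. In both cases the coefficients are integers of modulus at most $n$, and the right-hand sides lie in $\mathbb Z/q_0$. ■

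The second lemma builds networks that lose observability at prescribed orders. We give each state a *label* $\lambda\in\{0,1,\theta_1,\dots,\theta_d\}$, so that its diagonal term in (2) is $t^\lambda$. The label $0$ is realized by order one and a self-loop of weight $-1$, since $t+s=1$. An edge $j\to i$ adds its weight to $A_{ij}$.

A *ladder* of length $L$ has ring states $\mathsf r_1,\dots,\mathsf r_L$ with labels $a_1,\dots,a_L$, and line states $\mathsf l_1,\dots,\mathsf l_L$ with labels $b_1,\dots,b_L$. It feeds an external state $\mathsf l_{L+1}$. Given real weights $c_0,\dots,c_L$ and a gain $\kappa$, its edges are:

- $\mathsf r_i\to\mathsf r_{i+1}$ for $i<L$ and $\mathsf l_i\to\mathsf l_{i+1}$ for $i\le L$, of weight $1$;
- $\mathsf r_i\to\mathsf l_{i+1}$ for $1\le i\le L$, of weight $c_i$;
- $\mathsf r_L\to\mathsf r_1$ of weight $\kappa^L$, and $\mathsf r_L\to\mathsf l_1$ of weight $c_0\kappa^L$.

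Its *walk* and its *symbol* are

$$\pi_i=\sum_{j=1}^i(b_j-a_j)\quad(0\le i\le L),\qquad P=\sum_{i=0}^Lc_i\,t^{\pi_i}.$$

A *cascade* consists of $M$ ladders of length $L$, with symbols $P_1,\dots,P_M$ and gains $\kappa_m=2^mg$, where $g\ge32L^2$. Each ladder feeds the state $\mathsf l_1$ of the next, and the last feeds a state $\mathsf o$ of order one. A cascade has $2LM+1$ states.

*Lemma 2:* Fix $\theta\in[0,2]^d$ and a cascade.

(a) If $P_m\equiv0$, then some nonzero noise-free trajectory vanishes outside ladder $m$, whatever the gains.

(b) If no $P_m$ has a zero in $0<|s|\le1/g$, then $\{\mathsf o\}$ observes at $\theta$. ⋄

*Proof:* In ladder $m$, let $U_m=s\kappa_m^LX_{\mathsf r_L}$ be the signal fed back, and let $Z_m=s(X_{\mathsf l_L}+c_LX_{\mathsf r_L})$ be the outflow. Put $Z_0=0$, $\bar b=\sum_jb_j$ and $\mu_j=a_{L+1-j}+\dots+a_L$. The path from $U_m$ to $Z_m$ through the weight $c_i$ contributes $c_is^Lt^{\pi_i-\bar b}$. Solving (2) along the line and around the ring gives

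$$Z_m=s^Lt^{-\bar b}(P_mU_m+Z_{m-1})+h_m, \tag{10}$$

$$\big(1-\kappa_m^Ls^Lt^{-\mu_L}\big)U_m=\kappa_m^L\sum_{j=1}^Lx_0(\mathsf r_{L+1-j})\,s^jt^{-\mu_j}. \tag{11}$$

Here $h_m$, the direct contribution of the initial states of ladder $m$, is holomorphic in $|s|<1$. Hence all the signals are meromorphic there.

(a) Put $x_0(\mathsf r_1)=1$ and $x_0(\mathsf l_1)=c_0$ in ladder $m$, and zero elsewhere. The earlier ladders stay at zero, and $Z_m=s^Lt^{-\bar b}P_m(U_m+1)=0$. Thus the later states stay at zero as well.

(b) If $|s|\le1/g$ and $\lambda$ is real with $|\lambda|\le2L$, then $|\lambda\log t|\le4L/g\le1/(8L)$. Therefore

$$|t^\lambda-1|\le\frac1{4L}. \tag{12}$$

By (12) and Rouché's theorem, for each $L$th root of unity $\omega$, the equation $\kappa_ms=\omega t^{\mu_L/L}$ has a root $s_\omega$ with $|s_\omega|<1/g$. This root is a zero of the bracket in (11). Every zero of that bracket in $|s|\le 1/g$ satisfies $3/4\le\kappa_m|s|\le5/4$. Hence $s_\omega\ne0$, and the brackets of the other ladders do not vanish at $s_\omega$.

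Suppose that $X_{\mathsf o}\equiv0$, so that $Z_M\equiv0$. By (10), $Z_M$ is a holomorphic function plus the sum of the terms $P_{m'}U_{m'}$, each multiplied by powers of $s$ and $t$. The terms with $m'\ne m$ are holomorphic at $s_\omega$, and $P_m$ is nonzero there. So $U_m$ has no pole at $s_\omega$, and (11) gives

$$\sum_{j=1}^L\omega^j(1-s_\omega)^{j\mu_L/L-\mu_j}\;\kappa_m^{-j}x_0(\mathsf r_{L+1-j})=0\qquad\text{for every }\omega .$$

By (12), the matrix $[\omega^j(1-s_\omega)^{j\mu_L/L-\mu_j}]$ differs by at most $1/4$ in norm from the Fourier matrix $[\omega^j]$, whose singular values equal $\sqrt L$. It is therefore invertible. Hence every ring starts at zero, and remains there.

The other states form a path ending at $\mathsf o$. The state at distance $j$ from $\mathsf o$ contributes to $X_{\mathsf o}$ its initial value times $s^j(1+O(s))$. So these initial values also vanish. ■

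*Proof of Theorem 1:* An instance of 3-Partition consists of integers $\ell_1,\dots,\ell_{3m}\in(T/4,T/2)$ with sum $mT$. It asks whether they split into $m$ groups of sum $T$, and it is NP-complete even in unary notation [8]. Let $R=m(T+1)$ and

$$\mathcal E=\{j(T+1)+l:0\le j<m,\ 0\le l<T\}.$$

Build a ladder as follows. Its walk begins with $R$ steps $+1$, and we set $c_i=-1$ for $i\in\mathcal E$. Then, for each $j\le3m$, it takes $\lceil R/\delta\rceil$ steps of the form $\theta'-\theta''$, each using two new unknown orders, followed by $\ell_j-1$ steps $+1$. The last $\ell_j$ positions of this stretch get weight $1$. All other weights are zero. The symbol is

$$P=\sum_{j=1}^{3m}t^{\lambda_j}(1+t+\dots+t^{\ell_j-1})-\sum_{i\in\mathcal E}t^i,$$

where $\lambda_j$ is the position reached after the $j$th group of unknown steps. Each such step ranges over $[-\delta,\delta]$, so every $(\lambda_j)\in[0,R]^{3m}$ is attained.

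By linear independence, $P\equiv0$ exactly when the sets $\lambda_j+\{0,\dots,\ell_j-1\}$ partition $\mathcal E$. Since $\mathcal E$ consists of $m$ separated blocks of $T$ consecutive integers, this happens for some $\theta\in\mathcal B$ exactly when the instance is solvable.

Take a cascade of $M=(3L)^{\lceil1/\varepsilon\rceil}$ such ladders, with disjoint sets of unknown orders. Then $n\le3LM\le M^{1+\varepsilon}$, so $M>n^{1-\varepsilon}$. Let $\bar q=q_0\,d!\,n^d$, where $q_0$ is the denominator of $\delta$, and choose $g=32L^2(L\bar q)^L$. The matrix $A$ has integer entries of polynomial bit length.

If the instance is solvable, some $\theta$ makes all the symbols vanish. By Lemma 2(a), every feasible set meets every ladder, so it has at least $M$ sensors.

Otherwise, fix $\theta\in\mathcal V$ and one of the ladders. With $\zeta=\log t$, expand

$$P=\sum_{l\ge0}\frac{\nu_l\zeta^l}{l!},\qquad\nu_l=\sum_ic_i\pi_i^l .$$

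Since $P\not\equiv0$, the first nonzero $\nu_l$ has $l\le L$, and Lemma 1 gives $|\nu_l|\ge\bar q^{-L}$. For $0<|s|\le1/g$ we have $0<|\zeta|\le2/g$. Since $|c_i|\le1$ and $|\pi_i|\le L$, the later terms have total modulus at most

$$\frac{3(L+1)(L|\zeta|)^{l+1}}{l!}\le\frac{12L^{L+2}}g\,\frac{|\zeta|^l}{l!}<\frac{|\nu_l\zeta^l|}{l!}.$$

Thus Lemma 2(b) applies at every point of $\mathcal V$. By Lemma 1, $\{\mathsf o\}$ observes on all of $\mathcal B$. ■

### B. The Gap Left by Short Lists

We now use single ladders to force particular scenarios into every complete list.

*Lemma 3:* Consider a ladder with $2L+1\le n$. If $\mathcal Z=\{\theta\in\mathcal B:P\equiv0\}$ is nonempty, then every list that is complete for $n$ states meets $\mathcal Z$. ⋄

*Proof:* Let $\mathcal S$ be finite and disjoint from $\mathcal Z$. For large $g$, the symbol has no zero in $0<|s|\le1/g$ for any $\theta\in\mathcal S$. By Lemma 2 with $M=1$, the set $\{\mathsf o\}$ observes on $\mathcal S$ but not on $\mathcal Z$. By (6), the gap in Definition 1 is at least $\log\rho-O(1)$ for $\Pi=\rho I$. ■

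*Theorem 2:* For every $d$ and $\mathcal B$ there is $c>0$ such that, for all large $n$, at least $c\,n^{d(d+1)}$ rational points of $\mathcal B$ belong to every complete list. ⋄

*Proof:* All constants below depend only on $d$ and $\mathcal B$. Let $Q$ be a large integer. Consider the primitive vectors $y\in\mathbb Z^{d+1}$ with $0<y_0\le Q/2$ and $\theta^y:=(y_1,\dots,y_d)/y_0\in\mathcal B$. They lie in $[0,Q]^{d+1}$ and give distinct points $\theta^y$. Primitive vectors have density $1/\zeta(d+1)$ in the dilates of a convex body, by Möbius inversion. So there are at least $c_1Q^{d+1}$ of them, with $c_1>0$.

We discard those orthogonal to a short integer vector. Let $u$ be primitive, with $\|u\|_\infty=|u_j|=H\le Q$. If $u\cdot y=0$, then $y_j$ is determined by the other coordinates, which satisfy $\sum_{i\ne j}u_iy_i\equiv0\pmod H$. By primitivity, this congruence has $H^{d-1}$ solutions modulo $H$. Hence at most $H^{d-1}(2Q/H)^d$ of our vectors are orthogonal to $u$.

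At most $2(d+1)(3H)^d$ integer vectors have sup norm $H$. For $\epsilon\le1$, the number of $y$ orthogonal to some nonzero integer $u$ with $\|u\|_\infty\le\epsilon Q^{1/d}$ is therefore at most

$$\sum_{H\le\epsilon Q^{1/d}}2(d+1)6^dQ^dH^{d-1}\le2(d+1)6^d\epsilon^dQ^{d+1}.$$

Fix $\epsilon$ so small that at least $c_1Q^{d+1}/2$ vectors remain.

For each remaining $y$, the lattice $y^\perp\cap\mathbb Z^{d+1}$ has rank $d$ and covolume $\|y\|_2\le\sqrt{d+1}\,Q$. All its successive minima exceed $\epsilon Q^{1/d}$. By Minkowski's second theorem [9], their product is at most a constant times the covolume. So the largest is $O(Q^{1/d})$, and the lattice contains independent vectors $u^1,\dots,u^d$ with $\|u^j\|_1\le c_2Q^{1/d}$.

Build a ladder whose walk goes from $0$ to each $\langle u^j,\theta\rangle$ and back, using steps $\pm1$ and $\pm\theta_i$. Give weight $-d$ to the start, weight $1$ to each of the $d$ destinations, and weight zero to the other positions. Then $L\le2dc_2Q^{1/d}$ and

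$$P=\sum_{j=1}^d t^{\langle u^j,\theta\rangle}-d .$$

This vanishes identically exactly when all $\langle u^j,\theta\rangle=0$, that is, when $\theta=\theta^y$. Taking $Q=\lfloor((n-1)/(4dc_2))^d\rfloor$ ensures $2L+1\le n$, and Lemma 3 finishes the proof. ■

### C. Proposed Approach

We propose to use $\mathcal V$ as the list. The inclusion in Lemma 1 does not by itself bound the estimation error, since the small singular values of $\mathcal O_\theta$ degenerate near the hyperplanes in (7). The next result shows that rounding controls the whole error covariance.

*Theorem 3:* For every network with at most $n$ states and all $\mathcal J$, $\Pi$, $W$, $\sigma$, $k\ge K$ and $\theta\in\mathcal B$,

$$\Sigma_\theta(\mathcal J)\preceq\gamma\,\Sigma_{\hat\theta}(\mathcal J),$$

where $\gamma$ depends only on $n$, $\mathcal B$, $k$, $\|A\|$ and $\|W\|/\sigma^2$. In particular, $\mathcal V$ is complete and, for fixed $d$ and $\mathcal B$,

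$$N(n,\mathcal B)=\Theta\big(n^{d(d+1)}\big).$$

If the fixed box has rational endpoints, then $\log\gamma=O\big(k\log(2+n+\|A\|)+\log(1+\|W\|/\sigma^2)\big)$. ⋄

*Proof:* Let $\|f\|_k$ be the Euclidean norm of the first $k+1$ Taylor coefficients of $f$. For $0\le\mu\le1$, the coefficients of $t^\mu$ have absolute sum at most $2$. For $0\le\mu\le m$ with $m$ an integer, the sum is thus at most $2^m$.

*Step 1: the numerator.* Let $\lambda_e=\langle e,\theta\rangle$ and $\hat\lambda_e=\langle e,\hat\theta\rangle$, which lie in $[0,2n]$. Fix $l\le k$ and prescribe the value $(-1)^l\binom{\hat\lambda_e}l$ at the node $\lambda_e$. These values have modulus at most $4^n$. By (9), nodes less than $\eta$ apart receive the same value, so the prescription is consistent. Let $p$ be the polynomial interpolating it on the distinct nodes. Its degree is less than $K$.

Sort the distinct nodes. A divided difference of order $j\ge1$ on consecutive nodes is zero if they span less than $\eta$. Otherwise, it is the difference of two divided differences of order $j-1$, divided by a number at least $\eta$. By induction, its modulus is at most $4^n(2/\eta)^j$. Newton's formula gives

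$$\max_{0\le\lambda\le K}|p(\lambda)|\le K4^n\big(2(K+2n)/\eta\big)^K.$$

Write $p(\lambda)=\sum_{j<K}p_j\binom\lambda j$. Since $p_j$ is the $j$th forward difference of $p$ at $0$, the sum $\sum_j|p_j|$ is at most $2^K$ times this maximum. Denoting Taylor coefficients by $[s^j]$, we get from (5)

$$[s^l]\Phi_{\hat\theta}=\sum_e\phi_e\,p(\lambda_e)=\sum_{j<K}(-1)^jp_j\,[s^j]\Phi_\theta .$$

Consequently,

$$\|\Phi_{\hat\theta}\|_k\le C_0\|\Phi_\theta\|_k,\qquad C_0=(k+1)K4^n\big(4(K+2n)/\eta\big)^K.$$

*Step 2: the denominator.* For $|s|\le1/(2\|A\|+6)$ and any point of $\mathcal B$, we have $\|D_\theta-sA-I\|\le(3+\|A\|)|s|\le1/2$. On this disc, the determinant in (5), its reciprocal, and $(D_\theta-sA)^{-1}$ are all bounded by $2^n$. Put

$$C_1=(k+1)2^n(2\|A\|+6)^k.$$

By Cauchy's estimates, multiplication by any of these three functions increases $\|\cdot\|_k$ by a factor of at most $C_1$. Hence $\|\mathcal T_\theta\|\le C_1$ on $\mathcal B$. With $C=C_0C_1^2$, Step 1 and (5) give

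$$\|\mathcal O_{\hat\theta}x\|\le C\|\mathcal O_\theta x\|\qquad\text{for all }x. \tag{13}$$

*Step 3: the noise.* By (13) and the triangle inequality,

$$\|\mathcal O_{\hat\theta}x+\mathcal T_{\hat\theta}w\|\le C\|\mathcal O_\theta x+\mathcal T_\theta w\|+2CC_1\|w\|.$$

Square this, use $\|w\|^2\le\|W\|\,w^\intercal W^{-1}w$, and substitute in (3). We obtain $\Sigma_{\hat\theta}^{-1}\preceq\gamma\Sigma_\theta^{-1}$ with

$$\gamma=8C^2C_1^2\big(1+\|W\|/\sigma^2\big).$$

Thus $F_\theta\le F_{\hat\theta}+n(k+1)\log\gamma$, and $\mathcal V$ is complete. The order of $N(n,\mathcal B)$ follows from (8) and Theorem 2. The estimate of $\log\gamma$ follows from $n\le K\le k$ and the bound on $\eta$ in Lemma 1. ■

Therefore, any guarantee for the problem of [1] on the list $\mathcal V$ holds on the whole box, with an additive loss of at most $n(k+1)\log\gamma$. For $\mathcal P_2$ there is no loss, which leads to Algorithm 1.

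---
**Algorithm 1** Approximation Algorithm for $\mathcal P_2$

**Input:** a network and a box $\mathcal B$, with rational data

**Output:** a feasible set $\mathcal J$

1. Compute $\mathcal V$ by solving each nonsingular system of $d$ equations from $\mathcal U$ and the facets of $\mathcal B$, keeping the solutions in $\mathcal B$.
2. With $k=K$, define $f(\mathcal J)=\sum_{\theta\in\mathcal V}\operatorname{rank}\mathcal O_\theta(\mathcal J)$, and set $\mathcal J=\emptyset$.
3. While $f(\mathcal J)<n|\mathcal V|$, add to $\mathcal J$ a sensor $i$ that maximizes $f(\mathcal J\cup\{i\})$.
---

*Theorem 4:* For fixed $d$, Algorithm 1 runs in polynomial time. If $\mathcal J^*$ is optimal for $\mathcal P_2$, then its output is feasible and

$$|\mathcal J|\le\big((d^2+d+1)\ln n+O(1)\big)|\mathcal J^*|.$$

Unless P=NP, no polynomial-time algorithm achieves a factor $o(\log n)$. ⋄

*Proof:* By Lemma 1, a set is feasible exactly when $f(\mathcal J)=n|\mathcal V|=f([n])$. Each term of $f$ is the dimension of a sum of subspaces indexed by $\mathcal J$. Hence $f$ is integer-valued, nondecreasing and submodular, with $f(\emptyset)=0$. For such functions, the greedy cover is within a factor $1+\ln\max_if(\{i\})$ of the smallest cover [10]. This factor is at most $1+\ln(n|\mathcal V|)$, and (8) gives the bound.

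For fixed $d$, both $K$ and $|\mathcal V|$ are polynomial in $n$. The matrices $\mathcal O_\theta$, $\theta\in\mathcal V$, have rational entries of polynomial bit length, computed from (1). So all the ranks can be found in polynomial time.

Finally, when all states have order one, $\mathcal P_2$ is dual to the minimal controllability problem. That problem is NP-hard to approximate within $c\log n$ for some $c>0$ [11]. ■

### D. Exact Lists

Let $n\ge3$ and $q_n=\lfloor(n-1)/2\rfloor$. The *Farey fractions* of order $q_n$ are the rationals in $[0,1]$ with denominator at most $q_n$.

*Theorem 5:* Let $d=1$ and $\mathcal B\subseteq[0,1]$. A nonempty finite list $\mathcal S\subset\mathcal B$ is complete if and only if it contains every Farey fraction of order $q_n$ in $\mathcal B$. In particular, $N(n,[0,1])\sim3n^2/(4\pi^2)$. ⋄

*Proof:* We begin with three observations, valid for every $d$.

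First, a list $\mathcal S$ is complete if, for each network, $\mathcal J$ and $\theta\in\mathcal B$, some $\beta\in\mathcal S$ has $\mathcal N_\theta\subseteq\mathcal N_\beta$. Indeed, for each of the finitely many $\theta\in\mathcal V$, the inclusion of kernels gives $\|\mathcal O_\beta x\|\le C\|\mathcal O_\theta x\|$ for some $C\ge1$. Step 3 above then gives $\Sigma_\theta\preceq\gamma'\Sigma_\beta$ with $\gamma'$ independent of $\Pi$. The claim follows because $\mathcal V$ is complete.

Second, let $H$ be the set of unmeasured states. The cases where $\mathcal J$ or $H$ is empty are trivial, so assume $1\le|H|\le n-1$. By (2), $x\in\mathcal N_\theta$ exactly when $x_{\mathcal J}=0$ and

$$A_{\mathcal JH}\operatorname{adj}\big(\operatorname{diag}(\xi_i)_{i\in H}-A_{HH}\big)x_H \tag{14}$$

vanishes at $\xi_i=t^{\alpha_i}/s$. Each entry of (14) has degree at most one in each $\xi_i$.

Third, suppose that a finite sum of terms $r_i(t)t^{\lambda_i}$ vanishes, where the $r_i$ are rational functions. Then the terms with $\lambda_i$ in any one class modulo $1$ sum to zero. This follows by clearing denominators and using linear independence.

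Now let $d=1$ and $x\in\mathcal N_\theta$. In an entry of (14), write $\xi$ for the variables of the states of unknown order, and $\zeta$ for the others. This gives a polynomial $G(\xi,\zeta)$ with $\deg_\xi G+\deg_\zeta G\le n-1$ and $G(t^\theta/s,t/s)\equiv0$. If $\theta$ is irrational, the third observation gives $G=0$.

If $\theta=p/q$ in lowest terms, then the polynomial

$$\xi^q-\zeta^p(1+\zeta)^{q-p}$$

vanishes under the same substitution, because $1+t/s=1/s$. Divide $G$ by it, as a polynomial in $\xi$. The numbers $0,\theta,\dots,(q-1)\theta$ are distinct modulo $1$, so the remainder is zero by the third observation. Thus $G\ne0$ forces both partial degrees to be at least $q$, and hence $q\le q_n$.

Consequently, if $\theta$ is not a Farey fraction of order $q_n$, then $G=0$ for every entry, and $\mathcal N_\theta\subseteq\mathcal N_\beta$ for every $\beta$. The first observation proves sufficiency.

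For necessity, let $p/q\in\mathcal B$ with $q\le q_n$. Take a ladder of length $q$ with all $a_i=\theta$, with $p$ of the $b_i$ equal to $1$ and the others equal to $0$. Let its only nonzero weights be $c_0=-1$ and $c_q=1$. Its symbol is

$$P=t^{p-q\theta}-1, \tag{15}$$

so Lemma 3 puts $p/q$ in every complete list. The count follows from the classical estimate $\sum_{q\le Q}\varphi(q)\sim3Q^2/\pi^2$ for Euler's function. ■

*Theorem 6:* If the orders of the unmeasured states differ pairwise by less than $1/q_n$, then $\mathcal N_\theta(\mathcal J)$ is contained in the unobservable subspace of the ordinary pair $(A,\mathbb I(\mathcal J))$. Furthermore, for every $d$ and $0<\delta\le1$,

$$N\big(n,[1-\delta,1]^d\big)=1\quad\Longleftrightarrow\quad\delta q_n<1,$$

and in that case the memoryless scenario $(1,\dots,1)$ forms a complete list. ⋄

*Proof:* Let $x\in\mathcal N_\theta$, and write an entry of (14) as $\sum_{S\subseteq H}g_S\prod_{i\in S}\xi_i$. With $\alpha(S)=\sum_{i\in S}\alpha_i$, we have

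$$\sum_Sg_S\,s^{-|S|}t^{\alpha(S)}\equiv0.$$

The same holds for the sum over each class of $\alpha(S)$ modulo $1$.

If $|S|=|S'|$, then $|S\setminus S'|=|S'\setminus S|\le q_n$, so $|\alpha(S)-\alpha(S')|<1$. Within a class, sets of equal size therefore have equal exponents. The sum over the class thus has the form $\sum_mG_ms^{-m}t^{\lambda_m}$, where $G_m$ is the sum of $g_S$ over its sets of size $m$. These terms have distinct orders at $s=0$, so every $G_m$ is zero.

Adding over the classes gives $\sum_{|S|=m}g_S=0$ for all $m$. Hence (14) vanishes whenever all the $\xi_i$ are equal, and $x\in\mathcal N_{(1,\dots,1)}$. This is the unobservable subspace of $(I+A,\mathbb I(\mathcal J))$, and so of $(A,\mathbb I(\mathcal J))$. When $\delta q_n<1$, completeness follows from the first observation in the previous proof.

If $\delta q_n\ge1$, use (15) with $\theta_1$ in place of $\theta$. By Lemma 3, a complete list contains a point with $\theta_1=1$ and a point with $\theta_1=1-1/q_n$. ■

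## IV. EXAMPLES AND DISCUSSION

First, consider $\alpha=(\theta,\theta,1,1,1)$, $\mathcal J=\{5\}$ and

$$A=\begin{pmatrix}0&1&0&0&0\\1&0&0&0&0\\0&-1&0&0&0\\0&0&1&-1&0\\0&1&0&1&0\end{pmatrix}.$$

The rows of the Kalman observability matrix are $e_5$, $e_2+e_4$, $e_1+e_3-e_4$, $e_4-e_3$ and $e_2+e_3-e_4$, which are independent. By the proof of Theorem 5, the sensor observes at every $\theta\in(0,1]\setminus\{1/2\}$. The network is a ladder with gain one and symbol $t^{1-2\theta}-1$, so the state $e_1-e_3$ is invisible at $\theta=1/2$. Scenarios drawn from a continuous distribution miss this failure with probability one. For 64 states, the number of channels in [1], and one unknown order in $[0,1]$, the smallest complete list consists of the 309 Farey fractions of order 31.

Second, Theorem 6 gives a tolerance of about $2/n$ that does not depend on how well conditioned the pair $(A,\mathbb I(\mathcal J))$ is. Within it, the Kalman test decides whether a sensor set is feasible on $[1-\delta,1]^d$. For every fixed $\varepsilon>0$, the same question is coNP-hard on instances with $\delta\le n^{\varepsilon-1}$. To see this, take $M=1$ and $1/\delta=(11mR)^{\lceil1/\varepsilon\rceil}$ in the proof of Theorem 1, so that $n\le11mR/\delta\le\delta^{-1-\varepsilon}$.

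Third, some assumption on the horizon is needed. Let states 1 and 2 feed the measured state 3 with unit weights, let $\alpha=(\theta,1,1)$, and give state 2 a self-loop of weight $a-1$. The output is

$$t^{-1}\Big(x_0(3)+s\,x_0(1)\,t^{-\theta}+\frac{s\,x_0(2)}{1-as}\Big).$$

At the classical horizon $k=n-1=2$, the matrix $\mathcal O_\theta$ loses rank exactly when $\theta=a$. Since $a$ is arbitrary, no finite list serves all networks at that horizon.

## V. CONCLUSIONS AND FUTURE RESEARCH

We asked how many scenarios can replace a box of fractional orders in worst-case sensor selection, up to a gap that is bounded uniformly in the initial covariance. For a fixed box of $d$ unknown orders, with order-one states allowed and horizons of at least $\binom{n+d}{d+1}$, the answer is $\Theta(n^{d(d+1)})$. The list can be written down before the coupling matrix is known. It yields a logarithmic approximation for minimum sensor placement when $d$ is fixed, whereas a factor $n^{1-\varepsilon}$ is NP-hard to achieve when $d$ is unrestricted.

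Several questions remain open. The factor $\gamma$ in Theorem 3 is very large, so the covariance bound is informative mainly for diffuse priors, and we do not claim that $\gamma$ or the horizon $K$ is optimal. Our lower bounds use states of order one, and fewer scenarios may suffice for networks without them. Finally, for $d=n$, equation (8) with $|\mathcal U|\le K^2$ gives $2^{O(n^2)}$ scenarios, and we do not know the true growth rate.
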